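# Changing a Convex Regularizer During Training Makes Logistic Regression Optimal Among First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a classifier can be made by adjusting a convex regularizer while it trains. For logistic regression under gradient flow, we show that a data-independent sequence of convex penalties can simulate training with any smooth nonconvex separable regularizer, and with any Lipschitz link function in place of the sigmoid. We then find the exact limit of this approach for high-dimensional Gaussian data. For every prior of finite variance and every ratio of examples to weights, convex piecewise-linear penalties attain the accuracy of Bayes approximate message passing, which no first-order method exceeds. The gain over a fixed regularizer can be exponential. With $n$ weights, excess log loss $\epsilon$ is reached from $O(n\log(1/\epsilon))$ examples on problems where every fixed convex separable regularizer needs $\Omega(n/\epsilon)$.

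## 1 Introduction

Convex training losses are easy to minimize, but convexity has a statistical cost. In high-dimensional linear regression, simple iterative algorithms can be much more accurate than the best convex penalized estimator [2].

Streeter [1] proposed a way of training that keeps each loss convex but never settles on one. The model is trained on log loss plus $\sum_i r(\theta_i)$, where the convex piecewise-linear function $r$ is refitted after every epoch. In his experiments, one such run gave lower test log loss than the best fixed combination of four standard regularizers.

Is this just a fast way to find a good fixed regularizer, or does it reach models that no fixed regularizer can? If it does, how good can those models be, and would replacing the log loss help further? We answer these questions for binary logistic regression.

### 1.1 Problem Statement

A dataset consists of $A\in\mathbb R^{N\times n}$ and labels $y\in\{0,1\}^N$. A model has weights $\theta\in\mathbb R^n$, an intercept $b$, and logits $u=A\theta+b\mathbf 1$. Let $\sigma(u)=1/(1+e^{-u})$. Scalar functions act on vectors coordinatewise. On both $\mathbb R^n$ and $\mathbb R^N$ we use the inner product $\langle u,v\rangle=u\cdot v/n$ and its norm $\|\cdot\|$.

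Let $\mathrm{logloss}(\theta,b)=\sum_l[\log(1+e^{u_l})-y_lu_l]$. We consider losses
$$\ell(\theta,b)=\mathrm{logloss}(\theta,b)+\sum_{i=1}^n r(\theta_i)+MN\,|b-c|,\tag{1}$$
where $M\ge2$ and $c\in\mathbb R$. The function $r$ is convex, and either is piecewise linear with finitely many breakpoints or has a Lipschitz derivative. For piecewise-linear $r$ this is the two-class version of the loss learned online in [1], except that the intercept has its own penalty. Since $|\partial_b\,\mathrm{logloss}|\le N$, that penalty drives $b$ to $c$ at speed at least $(M-1)N$ and holds it there.

A *schedule* is a finite sequence of *epochs*, each given by a loss (1) and a duration. Training starts at zero and runs (sub)gradient flow on each loss in turn. The last model is the *output*. We want the best test error that a schedule can achieve.

### 1.2 The Gaussian Model

To compare test errors exactly, we let the rows $x_l$ of $A$ be independent $\mathcal N(0,I/n)$ vectors and take $y_l\sim\mathrm{Bernoulli}(\sigma(x_l\cdot\theta^*))$. The coordinates of $\theta^*$ are drawn independently from a prior $\pi$ of finite, positive variance, and $N/n\to\delta\in(0,\infty)$.

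Let $S\sim\pi$ and $\rho=\mathbb ES^2$. Throughout, $Z$ and $Z'$ are independent standard normals. Define
$$\mathrm{mmse}(s)=\mathbb E\big(S-\mathbb E[S\mid S+Z/\sqrt s]\big)^2,\qquad I(\nu)=\mathbb E\frac{P'(\omega)^2}{P(\omega)(1-P(\omega))},$$
where $P(\omega)=\mathbb E_Z\,\sigma(\omega+\sqrt\nu Z)$ and $\omega\sim\mathcal N(0,\rho-\nu)$. Both functions are continuous. Jensen's inequality gives $4c_0^2\le I\le1/4$, where $c_0=\mathbb E\sigma'(\sqrt\rho Z)$. Let $s_*$ be the smallest positive solution of
$$s=\delta\,I(\mathrm{mmse}(s)),\tag{2}$$
and put $\gamma_*=\sqrt{1-\mathrm{mmse}(s_*)/\rho}$.

Bayes approximate message passing (AMP) produces an estimate whose cosine with $\theta^*$ tends to $\gamma_*$ [4]. No *first-order method* does better [5, 6]. By this we mean a fixed finite computation that starts from $y$ and uses multiplications by $A$ and $A^T$ and coordinatewise Lipschitz maps. If (2) has a unique solution, then under mild moment conditions no estimator of any kind does better [7].

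### 1.3 Summary of Results

- Convex schedules can simulate nonconvex regularizers and other link functions. No distributional assumption is needed, and the schedule does not depend on $n$ (Theorem 1).
- In the Gaussian model, piecewise-linear schedules attain $\gamma_*$ for every $\pi$ and $\delta$ (Theorem 2). This is our main result.
- For finitely supported priors, a schedule has excess log loss $e^{-\Omega(\delta)}$, while every fixed convex $r$ has $\Omega(1/\delta)$ (Theorem 3).

## 2 What Can a Changing Regularizer Do?

Suppose $\theta(t)$ is trained with a nonconvex regularizer whose second derivative is at least $-L$. Multiply it by a factor $a(t)$ that starts very large and decays at rate $L$. The decay acts as an extra ridge penalty, which makes the regularizer convex. The difficulty is that the data term is now evaluated at $a\theta$ instead of $\theta$.

For squared loss this cannot be repaired. Suppose $\bar A=[A,\mathbf 1]$ has full column rank and least singular value $\varsigma$. Let $d$ be the difference between two runs of the same convex schedule on labels $y$ and $y'$. Convexity gives
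$$\tfrac12\tfrac{d}{dt}\|d\|_2^2\le\|\bar Ad\|_2\big(\|y-y'\|_2-\|\bar Ad\|_2\big).$$
So the output is always $1/\varsigma$-Lipschitz in the labels, whereas nonconvex regularizers obey no such bound.

Log loss behaves differently because the sigmoid saturates. At a large scale it is a step function, and the intercept sets the position of the step. If the intercept moves rapidly through the quantiles of a distribution function $\Phi$, the steps average to $\Phi$. This undoes the rescaling, and it also lets us choose the link.

## 3 Constructing Optimal Schedules

A *reference run* is a solution of
$$\dot\theta=A^T\big(y-\Phi_t(A\theta)\big)-\psi_t(\theta),\qquad \theta(0)=0,\quad 0\le t\le T.\tag{3}$$
Here $\Phi_t$ is a Lipschitz distribution function and $\psi_t$ is any Lipschitz function. Both are piecewise constant in $t$, with finitely many pieces. Thus (3) is gradient flow with link $\Phi_t$ and a regularizer whose derivative is $\psi_t$.

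> **Algorithm BuildSchedule**
>
> **Input:** a reference run, a final scale $\kappa$, and parameters $J,a_T,h,\Lambda,M$.
>
> 1. Let $L$ exceed all the Lipschitz constants, and set $a(t)=a_Te^{L(T-t)}$.
> 2. Cut $[0,T]$ into cycles of length at most $h$ on which $(\Phi_t,\psi_t)$ is constant. Cut each cycle into $J$ equal slots.
> 3. For slot $j$ of the cycle starting at $t_0$, emit an epoch of duration $\int_{\rm slot}a(t)\,dt$. With $a_0=a(t_0)$, use $r'(x)=\psi_{t_0}(x/a_0)+Lx/a_0$ and $c=-a_0q_j$, where $\Phi_{t_0}(q_j)=(j-\frac12)/J$.
> 4. Emit an epoch of duration $\log(a_T/\kappa)/\Lambda$ with $r(x)=\Lambda x^2/2$ and $c=0$.

Every $r$ emitted is strongly convex.

**Theorem 1.** *Fix a reference run and $K,\kappa,\epsilon>0$. For suitable parameters, BuildSchedule returns a schedule with the following property. On every dataset with $\|A\|_{\rm op}\le K$ and $N\le Kn$, its output $(\hat\theta,\hat b)$ has $\hat b=0$ and $\|\hat\theta-\kappa\theta(T)\|\le\epsilon$.*

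*Proof.* Constants $C$ depend only on $K$ and the reference run. The empirical distribution function of the $q_j$ is within $1/J$ of $\Phi_{t_0}$. Also $\sigma(a(u-q))=\Pr(q\le u+\Xi/a)$ for a logistic variable $\Xi$, and $\mathbb E|\Xi|<2$. Hence
$$\sup_u\Big|\frac1J\sum_j\sigma(a_0(u-q_j))-\Phi_{t_0}(u)\Big|\le\frac1J+\frac{2L}{a_T}.\tag{4}$$

Write the model at training time $\int_0^ta$ as $(a(t)\vartheta(t),b(t))$. Then $\dot\vartheta=F_t(\vartheta)$, where
$$F_t(v)=A^T\big(y-\sigma(a(t)Av+b(t)\mathbf 1)\big)-r'(a(t)v)+Lv.$$
The data term has norm at most $K^{3/2}$, and the remaining terms are $3L$-Lipschitz. So $\vartheta$, $\theta$ and their time derivatives all have norm at most $C$.

Let $\Delta(t)=F_t(\theta(t))-\dot\theta(t)$. As $M\to\infty$, the time the intercept spends away from its target tends to zero uniformly over datasets. Freezing $\theta(t)$ and $a(t)$ at the start of a cycle changes $\Delta$ by at most $Ca_Th$. By (4), for large $M$ the average of $\Delta$ over each cycle has norm at most
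$$\eta=C(1/J+1/a_T+a_Th).$$

Put $d=\vartheta-\theta$. Since $Lv-F_t(v)$ is the gradient of a convex function,
$$\tfrac12\tfrac d{dt}\|d\|^2\le L\|d\|^2+\langle d,\Delta\rangle.$$
Now $\Delta$ is bounded, and $d$ is bounded and Lipschitz in time. Therefore $|\int_0^t\langle d,\Delta\rangle|\le C(\eta+h)$, and Grönwall's inequality gives $\|d(T)\|^2\le C(\eta+h)$.

The last epoch maps $a_T\vartheta(T)$ to within $K^{3/2}/\Lambda$ of $\kappa\vartheta(T)$, and for large $M$ it brings $b$ to zero. Choose $J$ and $a_T$ large, then $h$ small, then $\Lambda$ large, and finally $M$ large. ∎

Theorem 1 does not let us run AMP, which keeps memory for each example and uses it to correct the gradient. A reference run has no state other than $\theta$. It can nevertheless reach the same accuracy.

**Theorem 2.** *Consider the Gaussian model with any $\pi$ and $\delta$.*

*(a) For all $\epsilon,\kappa>0$ there is a piecewise-linear schedule, independent of $n$, whose output satisfies, with probability tending to one,*
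$$\hat b=0,\qquad \big|\|\hat\theta\|-\kappa\big|\le\epsilon,\qquad\cos(\hat\theta,\theta^*)\ge\gamma_*-\epsilon.$$

*(b) The output of any fixed schedule or first-order method satisfies $\langle\hat\theta,\theta^*\rangle\le\gamma_*\|\hat\theta\|\|\theta^*\|+o_P(1)$.*

For a given nonzero norm and positive cosine, test log loss and top-1 error are both smallest at $b=0$, and both decrease as the cosine grows. So the theorem determines the optimal value of each metric. Part (b) is essentially the result of [5, 6].

*Outline of the proof of (a).* We construct a continuous family of links and regularizers, together with a continuous path of stationary points. The path starts at the minimizer of a strongly convex loss and ends with cosine close to $\gamma_*$.

The points on the path need not be local minima, so changing the loss slowly is not enough to follow it. We show that each point has at most three unstable directions, and that small changes to the regularizer can control all of them. This gives a reference run that follows the path, which Theorem 1 converts to a convex schedule. Appendix A contains the full proof of both parts.

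### 3.1 Choosing the Schedule from Data

The schedule in Theorem 2 depends on $\pi$, but its number of hyperparameters does not grow with $n$. Small changes to them have a uniformly small effect, so they may be taken rational. One can therefore enumerate the rational schedules, train the first $k$, and keep the one with the least validation error. For each problem and accuracy, the required $k$ and validation set size are independent of $n$. We give no explicit bound on $k$.

## 4 Comparison to Fixed Regularizers

The *excess log loss* of a model is its test log loss minus that of $(\theta^*,0)$.

**Theorem 3.** *Let $\pi$ have finite support. There is $c_1>0$, depending only on $\pi$, such that for each $\delta\ge1$ the following hold with probability tending to one.*

*(a) Some piecewise-linear schedule, independent of $n$ and holding $b=0$ throughout, has excess log loss at most $e^{-c_1\delta}/c_1$.*

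*(b) Every minimizer of every loss $\mathrm{logloss}(\theta,b)+\sum_ir(\theta_i)+r_0(b)$ with convex $r$ has excess log loss at least $c_1/\delta$. This holds even if $r$ and $r_0$ depend on the data and on $\theta^*$.*

*Proof.* Let $\epsilon^2=\|\theta-\theta^*\|^2+b^2$. The excess log loss is a convex function of three scalars: $b$, and the components of $\theta-\theta^*$ along and across $\theta^*$. Its Hessian is bounded, and is positive definite at the minimum. So it lies between constant multiples of $\min(1,\epsilon^2)$ and $\epsilon^2$.

Suppose $p\in\mathbb R^N$ is determined by $A\theta^*$ and $y$. Conditionally on these, $A^Tp$ equals $\langle A\theta^*,p\rangle\theta^*/\|\theta^*\|^2$ plus $\|p\|$ times a standard Gaussian vector in the orthogonal complement of $\theta^*$. Thus, in joint empirical distribution with $\theta^*$,
$$A^T(2y-\mathbf 1)\to2\delta c_0S+\sqrt\delta Z,\qquad g^*:=A^T(y-\sigma(A\theta^*))\to\sqrt{\delta c_0}\,Z.\tag{5}$$

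(a) The gradient of the log loss is bounded. So as $\Lambda\to\infty$, an epoch of duration $1/\Lambda$ with regularizer $\Lambda r$ acts as the time-one flow of $r$ alone. A linear $r$ shifts all weights, and a hinge function collapses an interval to a point.

Shift by $R$, train for time $T$ with $r=0$, shift by $-2R$, train for time $T$ again, and shift by $R$. The entries of $A\mathbf 1$ are standard normal. As $R\to\infty$, the predictions in the two training periods therefore tend to the indicators of $A\mathbf 1>0$ and $A\mathbf 1<0$. These sum to $\mathbf 1$, so the weights tend to $TA^T(2y-\mathbf 1)$.

Next consider the map that rounds $x/(2T\delta c_0)$ to the nearest atom of $\pi$. Replace each of its jumps by a ramp of slope one. On any bounded interval, the result is a composition of collapses and a shift. As $T\to\infty$, a vanishing fraction of the weights lies on the ramps. By (5), rounding is wrong on a fraction $O(e^{-\Omega(\delta)})$ of the weights, which proves (a).

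(b) At a minimizer, $g=A^T(y-\sigma(A\theta+b\mathbf 1))$ satisfies $g_i\in\partial r(\theta_i)$. Hence $\theta_i<\theta_j$ implies $g_i\le g_j$.

Fix atoms $x<x'$ of $\pi$. By (5), each of the sets
$$\{i:\theta_i^*=x,\ g_i^*>\sqrt\delta\},\qquad\{j:\theta_j^*=x',\ g_j^*<-\sqrt\delta\}$$
contains a fraction of the indices that is bounded below independently of $\delta$. Since $\|A\|_{\rm op}\le3\sqrt\delta$, we have $\|g-g^*\|\le C\delta\epsilon$.

Suppose $\epsilon\sqrt\delta$ is below a small constant. Markov's inequality then gives an index in each set at which $|g-g^*|<\sqrt\delta$ and $|\theta-\theta^*|<(x'-x)/2$. For this pair, $\theta_i<\theta_j$ and $g_i>0>g_j$, a contradiction. ∎

## 5 Related Work

The guarantees in [1] concern finite sets of models, or the case in which some loss equals the validation error up to scale. The advantage of online tuning is shown there by experiment. Theorem 3 proves that there is such an advantage in log loss, the metric in which those experiments found it.

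Celentano and Montanari [2] established a barrier for fixed convex penalties in linear regression, and Tan, Yang and Rush [3] extended it to rotationally invariant designs. Advani and Ganguli [8] and Aubin et al. [9] derived losses and penalties whose stationary points match Bayes AMP. Step 1 of our Lemma 1 is the logistic case of their loss. Their penalties are generally nonconvex, so the correspondence does not show that training reaches those points.

Gradually changing a nonconvex penalty has been studied in compressed sensing, with AMP as the optimizer [10, 11]. The reported thresholds fall slightly short of the one for Bayes AMP. Local convexity near AMP iterates has been used to analyze gradient methods on the TAP free energy [12, 13]. Our Lemma 3 is similar in spirit, but it allows unstable directions, and our training run is not initialized by AMP.

Several ingredients come from elsewhere. Li and Arora [14] traded weight decay for rescaling. Reshaping a nonlinearity by a fast oscillation is known in control theory as dither [15]. The convex covariance recursion in Lemma 1 goes back to Bolthausen [16].

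## 6 Conclusions

For logistic regression on Gaussian data, changing convex penalties during training is enough to match every first-order method, and can be exponentially better than any fixed convex separable regularizer. Our results are for two classes and for gradient flow. They do not bound the number of epochs, or show that the TuneLoss rule of [1] finds an optimal schedule. We also leave open whether Theorem 2 holds without a separate penalty on the intercept.

## Appendix A: Proof of Theorem 2

### A.1 The Limit $n\to\infty$

Let $\mathcal C$ be the $L^2$ space generated by $S$ and an independent sequence of standard normals, with inner product $\mathbb E[vv']$. Let $\mathcal R$ be the $L^2$ space generated by a uniform variable $\upsilon\in[0,1]$ and another such sequence, with inner product $\delta\,\mathbb E[pp']$.

Mapping orthonormal bases to these sequences defines bounded linear maps $U:\mathcal C\to\mathcal R$ and $W:\mathcal R\to\mathcal C$. Their ranges consist of jointly Gaussian centered variables, independent of $\upsilon$ and $S$ respectively, with
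$$\mathbb E(Uv)^2=\|v\|^2,\qquad \mathbb E(Wp)^2=\|p\|^2.$$
Put $\mathbf A=U+W^*$, $G=US=\mathbf AS$, and $y=1\{\upsilon<\sigma(G)\}$. Gaussian integration by parts gives
$$W^*h(S,Wp_1,\dots,Wp_k)=\sum_j\mathbb E[\partial_jh]\,p_j,\qquad U^*h(\upsilon,Uv_1,\dots,Uv_k)=\delta\sum_j\mathbb E[\partial_jh]\,v_j,\tag{6}$$
where $\upsilon$ is averaged out before differentiating. For nonsmooth $h$, the left sides still lie in the spans of the $p_j$ and the $v_j$.

We use state evolution [17] in the general form of the master theorem of [18].

**Fact.** *Fix a first-order method. The joint empirical distribution of $\theta^*$ and the method's vectors in $\mathbb R^n$ converges in probability, in Wasserstein-2 distance. The limit is the joint law of $S$ and the elements of $\mathcal C$ computed by the same method with $\mathbf A$ in place of $A$.*

In that theorem $Uv$ is the Gaussian part of $Av$, and (6) is the correction term. Our $\theta^*$ and $y$ are covered by approximating them in $L^2$ with Lipschitz functions of Gaussian inputs and of $A\theta^*$. This is valid because the method is Lipschitz when $\|A\|_{\rm op}$ is bounded.

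The Fact extends to reference runs, since Euler's method for (3) converges at a rate independent of dimension. We may therefore work in $\mathcal C$.

### A.2 A Path of Equilibria

Let $f$ be a $C^1$ function with $f'$ between positive constants, let $\chi$ be a $C^1$ distribution function, and let $\mu,\tau>0$. Put $Y=\mu S+\tau Z$. Let $(G,\omega)$ be centered Gaussian with the same second moments as $(S,f(Y))$, and let $y\sim\mathrm{Bernoulli}(\sigma(G))$. Define
$$V=\mathbb Ef'(Y),\qquad w=\omega+Vy,\qquad z=y-\chi(w),\qquad\beta=\delta\,\mathbb E\chi'(w).$$
We call $(f,\chi,\mu,\tau)$ an *equilibrium* if $0<\chi'\le1/(4+V)$ and

- **(E1)** $\tau^2=\delta\,\mathbb Ez^2$;
- **(E2)** $\mu=\delta\,\mathbb E\big[\sigma'(G)\,(1-\chi(\omega+V)+\chi(\omega))\big]$;
- **(E3)** $\delta\,\mathbb E[f'(Y)^2]\,\mathbb E[\chi'(w)^2]<1$.

The right side of (E2) is $\delta$ times the expected derivative of $\mathbb E[z\mid G,\omega]$ in $G$. The link and regularizer of an equilibrium are defined by
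$$\Phi(x-V\chi(x))=\chi(x),\qquad\psi(x)=f^{-1}(x)-\beta x.$$
Then $\Phi$ is a distribution function with $0<\Phi'\le1/4$, and $\psi$ is Lipschitz.

**Lemma 1.** *For each $\epsilon>0$ there is a family of equilibria, indexed by $s\in[s_0,s_1]$, such that:*

1. *$\mu,\tau,f,f',\chi,\chi'$ are jointly continuous in $s$ and their arguments, and $f'$ lies between positive constants independent of $s$.*
2. *At $s_0$, $\inf\psi'>0$.*
3. *At $s_1$, $\cos(f(Y),S)\ge\gamma_*-\epsilon$.*
4. *Either $s_0=s_1$, or $\mathbb E[S\mid Y]\notin\mathrm{span}(Y,f(Y))$ for every $s$.*

*Proof.* **Step 1: links.** Fix $\nu\in(0,\rho)$, and let $\omega\sim\mathcal N(0,\rho-\nu)$ and $G=\omega+\sqrt\nu Z$. Put
$$k^*=\mathbb E[G-\omega\mid\omega,y]=\nu\,\partial_\omega\log\Pr(y\mid\omega),$$
so that $\mathbb E(k^*)^2=\nu^2I(\nu)$.

The posterior density of $G$ is proportional to $e^{-(G-x)^2/2\nu}/(1+e^G)$, where $x=\omega+\nu y$. Integration by parts gives $\mathbb E_xG=x-\nu\,\mathbb E_x\sigma(G)$. This mean has derivative $\mathrm{Var}_x(G)/\nu>0$, so we can define $\Phi_\nu(\mathbb E_xG)=\mathbb E_x\sigma(G)$. The function $\Phi_\nu$ is a distribution function, with derivative $\mathrm{Cov}_x(\sigma(G),G)/\mathrm{Var}_x(G)\in(0,1/4]$.

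For $0<V\le\nu$, let $k_V$ solve $k=V(y-\Phi_\nu(\omega+k))$. Then $k_\nu=k^*$. Equivalently,
$$k_V=V(y-\tilde\chi(\omega+Vy)),\qquad\text{where }\tilde\chi(x)=\Phi_\nu(x-V\tilde\chi(x)).$$
Here $\tilde\chi$ is a distribution function with $0<\tilde\chi'\le1/(4+V)$.

The sign of $k_V$ is that of $k^*$. As $V$ grows, $|k_V|$ strictly increases and $|k_V|/V$ decreases. So for $0<d<\delta\nu I(\nu)$ there is a unique $V\in(0,\nu)$, continuous in $(\nu,d)$, that satisfies the equation below. It also satisfies the two inequalities:
$$\delta\,\mathbb E[k_Vk^*]=\nu d,\qquad\delta\,\mathbb Ek_V^2<\nu d,\qquad V\le\frac d{\delta I(\nu)}.\tag{7}$$
For such $\nu$ and $d$, call $(s,\nu,d)$ *admissible* if $s\,\delta\,\mathbb Ek_V^2<d^2$. Admissible triples form an open set. By (7), it contains $(s,\nu,s\nu)$ whenever $0<s<\delta I(\nu)$.

**Step 2: denoisers.** Assume for now that $\pi$ is not Gaussian. Take $s_1<s_*$ close to $s_*$, and $s_0$ small. Put $X_s=S+Z/\sqrt s$. To a function $\phi$ associate
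$$q=\mathbb E[S\phi(X_s)],\qquad\nu=\rho-q,\qquad d=\sqrt s\,\mathbb E[Z\phi(X_s)].$$
For Lipschitz $\phi$, $d=\mathbb E\phi'(X_s)$.

Let $F_s$ be the posterior mean of $S$ given $X_s$, and let $L_s$ be the best affine predictor. Both satisfy $\mathbb E\phi^2=q$ and $\mathbb E[(S-\phi)X_s]=0$. The second identity is equivalent to $d=s\nu$. Thus
$$\phi_s=(1-t)L_s+tF_s,\qquad t=\min(1,\,s/s_0-1),$$
satisfies $\mathbb E\phi_s^2\le q$ and $d=s\nu$. Its triple is admissible for all $s\in[s_0,s_1]$. For $s\ge2s_0$ this holds because $s<s_*$, and for $s\le2s_0$ it holds because $I\ge4c_0^2$.

Since $F_s$ is increasing, it is an $L^2$ limit of smooth functions $g$ whose derivatives lie between positive constants. The squared error $\mathbb E(g(X_s)-S)^2-\mathrm{mmse}(s)$ is continuous in $s$. A partition of unity therefore approximates $F_s$, uniformly in $s$, by a continuously varying convex combination of finitely many such $g$.

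Substitute this approximation for $F_s$, and then multiply $\phi_s$ by $\min(1,q/\mathbb E\phi_s^2)$. For a fine enough approximation, the triples remain admissible, $\mathbb E\phi_s^2\le q$ still holds, and $\phi_{s_0}=L_{s_0}$.

**Step 3: smoothing.** Fix $s$, and take $V$ and $\tilde\chi$ from Step 1. Set $\mu=d/V$, $\bar t=\mu^2/s$ and $\tilde f(x)=\phi_s(x/\mu)$. Then $\mathbb E\tilde f'(\mu S+\sqrt{\bar t}Z)=V$. For $0\le t\le\bar t$ and $q^2/\rho\le a\le q$, define
$$f_t(x)=\mathbb E\tilde f(x+\sqrt{\bar t-t}\,Z'),\qquad Y_t=\mu S+\sqrt tZ,$$
$$\chi_a(x)=\mathbb E\tilde\chi(x+\sqrt{q-a}\,Z'),\qquad\omega_a=\tfrac q\rho G+\sqrt{a-q^2/\rho}\,Z.$$
Smoothing preserves $\mathbb E[Sf_t(Y_t)]=q$ and $\mathbb Ef_t'(Y_t)=V$. The right side of (E2) is also the same for all pairs $(\chi_a,\omega_a)$. At $a=q$, integration by parts in $G-\omega$ shows that it equals $\delta\,\mathbb E[k_Vk^*]/(V\nu)=\mu$.

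Let
$$\alpha(t)=\mathbb Ef_t(Y_t)^2,\qquad\Gamma(a)=\delta\,\mathbb E(y-\chi_a(\omega_a+Vy))^2.$$
Cauchy–Schwarz and Jensen give $q^2/\rho\le\alpha\le q$. The heat equation gives
$$\alpha'(t)=\mathbb Ef_t'(Y_t)^2,\qquad\Gamma'(a)=\delta\,\mathbb E\chi_a'(\omega_a+Vy)^2,$$
and both derivatives are nondecreasing by Jensen. So $\Gamma\circ\alpha$ is convex. It is positive at $0$, and admissibility gives
$$\Gamma(\alpha(\bar t))\le\Gamma(q)=\delta\,\mathbb Ek_V^2/V^2<\bar t.$$
It therefore has a unique fixed point $\tau^2\in(0,\bar t)$, and its slope there is less than one. These two statements are (E1) and (E3) for $f=f_{\tau^2}$ and $\chi=\chi_{\alpha(\tau^2)}$.

**Step 4: the four properties.** The fixed point is continuous in $s$ because it is unique, which gives property 1.

At $s_0$ the function $f$ is affine, so $\psi'=1/V-\beta\ge1/V-\delta/4$. By (7) this is positive for small $s_0$, which gives property 2.

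The squared cosine equals $q^2/(\rho\,\alpha(\tau^2))\ge q/\rho$. At $s_1$ we can make $q/\rho$ as close to $\gamma_*^2$ as we wish, which gives property 3.

For property 4, let $Q(x)=\mathbb E\exp(xS-\mu^2S^2/2\tau^2)$. This function is entire of order at most two, and $\mathbb E[S\mid Y]=(Q'/Q)(\mu Y/\tau^2)$. Since $\tau^2<\bar t$, $f$ is a Gaussian convolution and hence entire. If property 4 failed, $Q'/Q$ would be entire, so $Q$ would have no zeros. By Hadamard's theorem $\log Q$ would be quadratic, making $\pi$ Gaussian.

Finally, suppose $\pi$ is Gaussian. We use the single index $s_*$, with $V=\nu=\mathrm{mmse}(s_*)$, $\chi=\tilde\chi$, $\mu=\tau^2=s_*$ and $f(x)=F_{s_*}(x/s_*)$. Then $f'=V$ and $z=\partial_\omega\log\Pr(y\mid\omega)$. Equation (2) gives (E1), (E2) and $\beta=s_*$. Since $V\beta=s_*\mathrm{mmse}(s_*)<1$, we have $\psi'>0$. The left side of (E3) is at most $V\beta$, because $\chi'<1/V$. ∎

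**Lemma 2.** *For each equilibrium there is $\xi\in\mathrm{range}(W)$, with $\|\xi\|=\tau$, such that the variables*
$$Y=\mu S+\xi,\qquad\bar\theta=f(Y),\qquad\omega=U\bar\theta,\qquad z=y-\chi(\omega+Vy)$$
*satisfy $Wz=\xi$. The point $\bar\theta$ is stationary for (3), and varies continuously along the family.*

*Proof.* By (E1), $\xi\mapsto Wz$ maps the sphere of radius $\tau$ in $\mathrm{range}(W)$ to itself. For jointly Gaussian $\xi,\xi'$ with equal means and equal variances,
$$\mathbb E(h(\xi)-h(\xi'))^2\le\mathbb E[h'(\xi)^2]\;\mathbb E(\xi-\xi')^2.$$
This follows from the Hermite expansion of $h$ and the bound $1-x^k\le k(1-x)$ on $[-1,1]$.

Apply the inequality to $f$ conditionally on $S$, and to $\chi$ conditionally on $(G,y)$. By (E3), the map is a contraction, uniformly over the compact family. So it has a fixed point, and after rescaling to the unit sphere we see that this point is continuous in $s$.

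By (6), $\mathbf A\bar\theta=\omega+Vz=w-V\chi(w)$. Hence $y-\Phi(\mathbf A\bar\theta)=z$. By (6) and (E2), $\mathbf A^*z=\xi+\mu S-\beta\bar\theta=\psi(\bar\theta)$. ∎

### A.3 The Hessian

Fix an equilibrium in the family, and set
$$D_0=\psi'(\bar\theta)=1/f'(Y)-\beta,\qquad E_0=\Phi'(\mathbf A\bar\theta),\qquad\mathcal K=\mathrm{span}(S,\xi,\bar\theta).$$
Note that $D_0$ is a function of $Y$, and $E_0$ is a function of $(\omega,y)$.

Choose $c_2>0$ such that $2c_2\le1/f'\le1/(2c_2)$ throughout the family. Consider operators $H=\mathbf A^*E\mathbf A+D$, where $D$ and $E$ are random variables acting by multiplication, with $c_2\le D+\beta\le1/c_2$ and $0\le E\le1/4$. We say that $H$ is *near* $H_0=\mathbf A^*E_0\mathbf A+D_0$ if $\|D-D_0\|+\|E-E_0\|$ is sufficiently small.

For $x>\beta-c_2$, define
$$m=\frac1{D_0+x},\qquad V_x=\mathbb Em,\qquad\tilde m=\frac{E_0}{1+V_xE_0},\qquad B(x)=\delta\,\mathbb E\tilde m.$$
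Then $B'(x)=\delta\,\mathbb Em^2\,\mathbb E\tilde m^2$. At $x=\beta$ we have $m=f'(Y)$ and $\tilde m=\chi'(w)$, so $B(\beta)=\beta$ and $B'(\beta)<1$.

The function $B$ is bounded. It is also concave, because $1/V_x$ is a harmonic mean of positive affine functions of $x$, and $\tilde m$ is concave and increasing in $1/V_x$.

**Lemma 3.** *There is $c_3>0$ such that $\langle v,Hv\rangle\ge c_3\|v\|^2$ for all $v\perp\mathcal K$ and all $H$ near $H_0$.*

*Proof.* Fix $x$ slightly below $\beta$, so that $B(x)>x$. Let $v\perp\mathcal K$ be a unit vector. Then $Uv$ is standard normal and independent of $E_0$.

Write $WW^*v=\|W^*v\|\zeta$, where $\zeta\in\mathrm{range}(W)$ is a unit vector orthogonal to $\xi$. Then $\zeta$ is standard normal and independent of $D_0$. With $\hat V=\mathbb E[\zeta^2/(D+x)]$, Cauchy–Schwarz gives
$$\|W^*v\|^2=\langle v,\zeta\rangle^2\le\hat V\,\mathbb E[(D+x)v^2].$$
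Apply the scalar inequality $E(a+a')^2+a'^2/\hat V\ge Ea^2/(1+\hat VE)$ with $a=Uv$ and $a'=W^*v$. This yields
$$\langle v,Hv\rangle\ge\delta\,\mathbb E\Big[\frac{E\,(Uv)^2}{1+\hat VE}\Big]-x.$$
At $(D_0,E_0)$ the right side equals $B(x)-x$. Since $\zeta$ and $Uv$ have fourth moment 3, it changes by $O(\|D-D_0\|+\|E-E_0\|)$, uniformly in $v$. ∎

In particular, the spectrum of $H_0$ below $c_3$ consists of at most three eigenvalues. The next lemma shows that the regularizer can act on each unstable eigenvector.

**Lemma 4.** *Suppose $\mathbb E[S\mid Y]\notin\mathrm{span}(Y,\bar\theta)$. If $H_0e=\lambda e$ with $\lambda\le0$ and $e\ne0$, then $\mathbb E[e\mid\bar\theta]\ne0$.*

*Proof.* Choose $x\ge\beta$ with $B(x)-x=\lambda$. By concavity, $B'(x)<1$. Since $m$ is bounded below, there is $\varphi\in\mathcal K$ such that $m\varphi$ and $e$ have the same projection on $\mathcal K$. We will show that $e=m(\varphi-\zeta)$ for a centered Gaussian $\zeta$ independent of $(S,Y)$.

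By (6), $W^*(m\varphi)=t_0z$ for some scalar $t_0$. Let $t$ solve
$$t=t_0+\frac{V_x}{\tau^2}\big\langle\tilde m\,(U(m\varphi)+tz),\,z\big\rangle.\tag{8}$$
This is possible because $V_x\tilde m<1$ and $\|z\|=\tau$.

For $\zeta\in\mathrm{range}(W)$ orthogonal to $\xi$, put
$$v=m(\varphi-\zeta),\qquad p=\tilde m\,(Uv+tz).$$
Since $m\zeta\perp\mathcal K$, the variable $U(m\zeta)$ is independent of $(\tilde m,z)$. The map $\zeta\mapsto W(p-\langle p,z\rangle z/\tau^2)$ therefore has squared Lipschitz constant at most $\delta\,\mathbb Em^2\,\mathbb E\tilde m^2<1$. Take $\zeta$ to be its fixed point.

By independence, $W^*(m\zeta)=V_x(p-\langle p,z\rangle z/\tau^2)$, and $\langle p,z\rangle$ equals the inner product in (8). Thus $\mathbf Av=Uv+tz-V_xp$, which gives $E_0\mathbf Av=p$.

Modulo $\mathcal K$, we have
$$Wp\equiv\zeta,\qquad U^*p\equiv B(x)v,\qquad(D_0-\lambda)v\equiv-\zeta-B(x)v.$$
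The second relation follows from (6), after splitting $v$ into its parts in and orthogonal to $\mathrm{span}(S,\bar\theta)$. Adding the three relations shows that $(H_0-\lambda)v\in\mathcal K$.

Now $e-v\perp\mathcal K$ and $(H_0-\lambda)(e-v)\in\mathcal K$. Lemma 3 gives $e=v$.

Since $f$ is invertible, $\mathbb E[e\mid\bar\theta]=m\,\mathbb E[\varphi\mid Y]$. Suppose this vanishes. As $\varphi\in\mathrm{span}(S,Y,\bar\theta)$, the hypothesis forces $\varphi=0$. Then $e\perp\mathcal K$, contradicting Lemma 3. ∎

### A.4 Following the Path

**Lemma 5.** *Suppose $s_0<s_1$. There is $\varrho>0$ with the following property. For every $s$ and every starting point within $\varrho$ of $\bar\theta_s$, runs of the form (3) in $\mathcal C$ can end arbitrarily close to $\bar\theta_s$.*

*Proof.* By compactness, it suffices to fix $s$ and find a radius that works for all $s'$ near $s$.

Let $\mathcal E$ be the span of the eigenvectors of $H_0$ with nonpositive eigenvalues, and let $\Pi$ be the projection on it. On $\mathcal E^\perp$ we have $H_0\succeq c_4$ for some $c_4\in(0,c_3]$.

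As $(D,E)\to(D_0,E_0)$, $H$ converges strongly to $H_0$, so $\|(H-H_0)\Pi\|_{\rm op}\to0$. We claim also that $H\succeq c_4/2$ on $\mathcal E^\perp$ when $H$ is near $H_0$. Take such a sequence $H_k$ and unit vectors $v_k\perp\mathcal E$, and pass to a weak limit $v$. The projection of $v_k-v$ on $\mathcal K$ tends to zero, so Lemma 3 gives
$$\langle v_k,H_kv_k\rangle\ge c_4\|v\|^2+c_3\|v_k-v\|^2-o(1)\ge c_4-o(1).$$
This proves the claim.

By Lemma 4 and density, there are finitely many bounded Lipschitz functions $g_j$ such that no eigenvector in $\mathcal E$ is orthogonal to all the $g_j(\bar\theta_s)$. This is the Hautus condition for controllability. By the pole-shifting theorem [19], there are linear functionals $u_j$ on $\mathcal E$ that make
$$\dot v_0=-H_0v_0-\sum_ju_j(v_0)\,\Pi g_j(\bar\theta_s)$$
exponentially stable. Choose a Euclidean norm $|\cdot|_*$ on $\mathcal E$ that decays at a rate $c_5>0$ along this system.

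For $s'$ near $s$, write $v=\theta-\bar\theta_{s'}$, $v_0=\Pi v$ and $v_1=v-v_0$. Run
$$\dot\theta=\mathbf A^*(y-\Phi_{s'}(\mathbf A\theta))-\psi_{s'}(\theta)-\sum_ju_j(v_0)\,g_j(\theta).$$
By stationarity, the first two terms equal $-Hv$, where $D$ and $E$ are divided differences of $\psi_{s'}$ and $\Phi_{s'}$. By property 1 of Lemma 1, $H$ is near $H_0$ when $|s'-s|+\|v\|$ is small. Therefore
$$\tfrac d{dt}|v_0|_*\le-c_5|v_0|_*+\eta\|v\|,\qquad\tfrac d{dt}\|v_1\|\le-\tfrac{c_4}2\|v_1\|+C|v_0|_*,$$
where $C$ is fixed and $\eta\to0$ as $|s'-s|+\|v\|\to0$. In a small enough neighborhood, $(2C/c_5)|v_0|_*+\|v_1\|$ decays exponentially. Hence $\theta\to\bar\theta_{s'}$ from a ball whose radius does not depend on $s'$.

Along this trajectory, each $u_j(v_0(t))$ is a deterministic continuous function of time. Stop at a large time and approximate these functions by step functions. By Grönwall's inequality, the resulting run has the form (3) and ends as close to $\bar\theta_{s'}$ as we wish. ∎

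### A.5 Proof of Theorem 2(a)

At $s_0$ the loss is strongly convex, so its flow converges from zero to $\bar\theta_{s_0}$. Choose finitely many indices from $s_0$ to $s_1$ whose consecutive stationary points are within $\varrho/2$ of each other. Applying Lemma 5 at each index gives a reference run in $\mathcal C$ that ends arbitrarily close to $\bar\theta_{s_1}$.

By the Fact, the same run in $\mathbb R^n$ has the corresponding norm and cosine in the limit. With probability tending to one, $\|A\|_{\rm op}\le2+\sqrt\delta$. Theorem 1, with a suitable final scale, then gives a schedule with smooth convex regularizers and the required output.

It remains to make the regularizers piecewise linear. Replace each by its linear interpolant on a grid of mesh $\eta$ in $[-R,R]$, extended affinely. Let $\theta(t)$ be the smooth trajectory. By monotonicity of subgradients, the output weights change by at most
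$$C\int\big(\eta+\|(|\theta(t)|-R)_+\|\big)\,dt,$$
where $C$ depends only on the smooth schedule. The final intercept is still zero.

Apart from a total time $O(1/N)$ in which the intercept is moving, the smooth trajectory is itself a reference run, with links $\sigma(\cdot+c)$. So the Fact applies to it at every time. It is also Lipschitz in time. The integral is therefore arbitrarily small, with probability tending to one, for small $\eta$ and large $R$. ∎

### A.6 Proof of Theorem 2(b)

We give a short version of the argument of [5, 6]. A piecewise-linear convex $r$ is a uniform limit of smooth convex functions $\tilde r$. Convexity bounds the growth rate of the squared distance between the two flows by $4\sup|r-\tilde r|$. After Euler discretization, it suffices to treat a first-order method run with $\mathbf A$.

Let $\mathcal V\subset\mathcal C$ and $\mathcal P\subset\mathcal R$ be the spans of the vectors computed so far. We maintain two statements by induction.

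1. Each element of $\mathcal P$ is a function of $y$ and $U\mathcal V$.
2. Each element of $\mathcal V$ is a function of the variables $\mu(p)S+Wp$, for $p\in\mathcal P$. Here $\mu$ is the linear functional defined by $U^*p\in\mu(p)S+\mathcal V$, and it satisfies $\mu(p)^2\le s_*\|p\|^2$.

The variables in statement 2 amount to independent noise and one observation of $S$ with signal-to-noise ratio at most $s_*$. So every $v\in\mathcal V$ has
$$\|v-S\|^2\ge\nu_*:=\mathrm{mmse}(s_*).$$

By (6), multiplication by $\mathbf A$ or $\mathbf A^*$ preserves the stated functional forms, as do coordinatewise maps. It remains to check the bound on $\mu$ when $\mathcal P$ grows.

The variance of $G$ given $U\mathcal V$ is at least $\nu_*$. On an enlarged probability space we may therefore write $G=\omega+\sqrt{\nu_*}Z$, with all variables jointly Gaussian and $Z$ independent of $(\omega,U\mathcal V)$. With $k^*$ as in Lemma 1,
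$$\mu(p)=\frac\delta{\nu_*}\mathbb E[p\,(G-\omega)]=\frac\delta{\nu_*}\mathbb E[p\,k^*].$$
Cauchy–Schwarz and (2) give $\mu(p)^2\le\delta I(\nu_*)\|p\|^2=s_*\|p\|^2$, which completes the induction.

Every multiple of the output thus has squared distance at least $\nu_*$ from $S$. If the output is nonzero, its cosine with $S$ is at most $\sqrt{1-\nu_*/\rho}=\gamma_*$. The Fact transfers this to the stated inequality. ∎
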